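# Elliptical differences and elliptical errors: a tail threshold at exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized S-estimators of multivariate regression are Fisher-consistent when the difference of two independent errors has a unimodal elliptical distribution. We ask whether the errors must then be elliptical themselves. In every dimension $q\ge2$, a tail bound $P(\|\epsilon\|>r)=O(e^{-T(r)})$ guarantees this if and only if $\limsup T(r)/r^{3/2}=\infty$. For tails of order $\exp(-cr^\tau)$ with $\tau>1$, the error distributions with given elliptical differences depend on finitely many parameters. We determine the largest possible number of parameters, which jumps at $\tau=3/2,\,5/4,\,7/6,\ldots$ We also construct errors that have exactly the same difference distribution as Student errors, but at which the S-functional has the wrong shape and the usual asymptotic covariance formula for the generalized S-estimator fails. Several classical families are treated as examples.

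*Key words:* Characteristic function, elliptical distribution, generalized S-estimator, phase retrieval, symmetrization.

## 1 Introduction

This paper determines when elliptical symmetry passes from the differences of random vectors to the vectors themselves. The question comes from the regression model

$$\mathbf y=\alpha+\mathcal B^T\mathbf u+\epsilon,\tag{1}$$

with a $q$-variate error $\epsilon$ that is independent of the predictor $\mathbf u$. Roelant, Van Aelst and Croux (2009) estimate the slope and the error scatter by generalized S-estimators (GS), which use only pairwise differences of residuals. They prove Fisher-consistency when the difference $\epsilon_1-\epsilon_2$ of two independent errors is unimodal and elliptical. They describe this assumption as elliptical symmetry of the errors, and their asymptotic covariances use that symmetry.

Elliptical errors do have elliptical differences (Hult and Lindskog 2002). The converse fails trivially for $q=1$, where every difference is symmetric. For $q\ge2$ the answer depends on the tails, and we show that the boundary lies exactly at $\exp(-r^{3/2})$, between the normal and the exponential rate. The same question concerns all symmetrized scatter functionals (Sirkiä et al. 2007, Nordhausen and Tyler 2015), since they see only the distribution of the differences.

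Normal differences force normal errors, by the theorem of Cramér (1936). Recovering a general distribution from its differences is a phase retrieval problem, because only the modulus of the characteristic function is given; see Rosenblatt (1984) and Carnal and Dozzi (1989). Lawton (1981) obtained uniqueness results for radial functions with compact support. The closest result we know is due to Kudina (1975). If a sum of two independent vectors is spherical and has tail $O(\exp(-r^{2+\eta}))$ for some $\eta>0$, then both terms are spherical up to translation, and this is false for $\eta=0$.

For differences we lower the exponent from $2$ to $3/2$ and find the exact tail condition. Necessity rests on a construction of probability densities whose characteristic function has a radial modulus and a prescribed polynomial phase, with the lightest possible order of tails. Sufficiency rests on a factorization theorem that needs a tail bound only along a sequence of radii, so it applies even to distributions without moments. Under a bound $O(\exp(-cr^\tau))$ with $\tau>1$, the characteristic functions are entire of finite order, and such a factorization is in the spirit of the classical theory (Linnik and Ostrovskii 1977). Kudina (1976, 1978) continued in that direction. We could not consult these two papers and claim no priority for the factorization in the finite order case.

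Section 2 states the tail threshold. Section 3 describes the error distributions beyond it. Section 4 gives consequences for S- and GS-functionals, Section 5 contains examples and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Definitions and tail threshold

Throughout, $q\ge2$. A random vector in $\mathbb R^q$ is *spherical* if its distribution is invariant under orthogonal transformations. It is *elliptical* if it is the image of a spherical vector under a nonsingular affine map. We write $\epsilon_1,\epsilon_2$ for independent copies of $\epsilon$.

**Definition 1** *The difference distribution of $\epsilon$ is the distribution of $\epsilon_1-\epsilon_2$. Two distributions are homometric if they have the same difference distribution.*

The following assumption is Condition 2 of Roelant et al. (2009).

**Condition 1** *The difference $\epsilon_1-\epsilon_2$ has a density $g(x^T\Sigma^{-1}x)/\sqrt{|\Sigma|}$, where $\Sigma$ is positive definite and $g'<0$.*

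Our main result is the following.

**Theorem 1** *For any function $T:(0,\infty)\to(0,\infty)$ the following statements are equivalent.*

1. *Every $\epsilon$ in $\mathbb R^q$ with elliptical differences and $P(\|\epsilon\|>r)=O(e^{-T(r)})$ as $r\to\infty$ is elliptical.*
2. *Every $\epsilon$ in $\mathbb R^q$ that satisfies Condition 1 and this tail bound is centrally symmetric about some point.*
3. $\limsup_{r\to\infty}T(r)/r^{3/2}=\infty$.

No regularity of $T$ is assumed, and the threshold does not depend on $q$. On one side of it, elliptical differences give full elliptical symmetry of the errors. On the other side they need not even give a center of symmetry.

## 3 Error distributions with elliptical differences

By an affine transformation we may take the differences to be spherical. For an integer $m\ge2$ put $m'=m/(m-1)$. The first result holds for arbitrary independent summands.

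**Theorem 2** *Let $X$ and $Y$ be independent random vectors in $\mathbb R^q$ such that $X+Y$ is spherical. Suppose that, for some integer $m\ge2$,*

$$\limsup_{r\to\infty}\frac{-\log P(\|X+Y\|>r)}{r^{m'}}=\infty.\tag{2}$$

*Then the characteristic function of $X$ has the form*

$$\varphi(t)=\varphi_0(\|t\|)\,e^{U(t)},$$

*where $\varphi_0$ is real and $U$ is a polynomial of degree less than $m$ with $U(0)=0$ and $U(-t)=\overline{U(t)}$. If $Y$ is distributed as $-X$, one can take $U=iQ$ with $Q$ real and odd.*

For $m=2$ this gives the theorem of Kudina (1975) under a weaker hypothesis. For general sums the first obstruction is a quadratic $U$, as for two normal vectors with complementary covariance matrices. For differences only odd terms matter, so the first possible obstruction is cubic. The exponent conjugate to $3$ is $3/2$.

It remains to see whether these obstructions occur. By the theorem of Marcinkiewicz (1939), a normal characteristic function cannot be given a cubic phase. With a suitable modulus, however, every odd polynomial phase is possible. For odd $m$, let $\mathcal P_m$ be the space of real polynomials on $\mathbb R^q$ whose monomials have odd degrees between $3$ and $m$, with $\mathcal P_1=\{0\}$.

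**Theorem 3** *Let $m\ge3$ be odd and let $\mathcal K\subset\mathcal P_m$ be bounded. There are a positive function $\varphi_0$ and constants $c,C>0$ such that, for every $Q\in\mathcal K$,*

$$\varphi_0(\|t\|)\,e^{iQ(t)}$$

*is the characteristic function of a density $f_Q$ with $0<f_Q(x)\le C\exp(-c\|x\|^{m'})$. These densities are homometric and satisfy Condition 1 with $\Sigma=I_q$. If $Q\ne0$, then $f_Q$ has no center of symmetry.*

The coefficients of $Q$ are, up to fixed factors, the odd cumulants of $f_Q$. The two theorems therefore count how many skewness parameters the differences can hide.

**Corollary 1** *Let $\tau>1$ and let $m$ be the largest odd integer not exceeding $\tau/(\tau-1)$. Let $D$ be a spherical distribution with tail $O(\exp(-cr^\tau))$ for some $c>0$. Every distribution with difference distribution $D$ has characteristic function*

$$\varphi_0(\|t\|)\exp\{ia^Tt+iQ(t)\},\qquad a\in\mathbb R^q,\quad Q\in\mathcal P_m,$$

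*where $\varphi_0$ is determined by $D$. For some such $D$, the set of polynomials $Q$ that occur has nonempty interior in $\mathcal P_m$.*

Apart from translations, the largest number of free parameters is thus

$$\dim\mathcal P_m=\sum_{j=3,5,\ldots,m}\binom{q+j-1}{j}.$$

Table 1 lists the first values.

*Table 1. Largest number of free parameters of a centered error distribution with given elliptical differences and tail $O(\exp(-cr^\tau))$.*

| | $\tau>3/2$ | $5/4<\tau\le3/2$ | $7/6<\tau\le5/4$ | $9/8<\tau\le7/6$ |
|---|---|---|---|---|
| $q=2$ | 0 | 4 | 10 | 18 |
| $q=3$ | 0 | 10 | 31 | 67 |
| $q=5$ | 0 | 35 | 161 | 491 |

## 4 Fisher-consistency and asymptotic variance

A *loss function* is an even, twice continuously differentiable function $\rho$ with $\rho(0)=0$ that increases strictly on some interval $[0,c_\rho]$ and is constant afterwards. Given $0<k<\sup\rho$, the S-functional of location and scatter minimizes $|C|$ over $(\mu,C)$ subject to

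$$E\rho\big([(\epsilon-\mu)^TC^{-1}(\epsilon-\mu)]^{1/2}\big)=k.\tag{3}$$

The GS-functional uses differences of residuals in place of $\epsilon-\mu$. It therefore takes the same value at homometric error distributions.

The influence function of the GS slope (Roelant et al. 2009, Theorem 3) gives the asymptotic covariances

$$ASC\big((\mathcal B_{GS})_{jl},(\mathcal B_{GS})_{j'l'}\big)=\big(Cov(\mathbf u)^{-1}\big)_{jj'}\,V_{ll'}/\beta^2.\tag{4}$$

Here $\beta$ depends only on the difference distribution, and

$$V=E[\bar\psi(\epsilon)\bar\psi(\epsilon)^T],\qquad \bar\psi(y)=\nabla_yE\rho(\|y-\epsilon\|).$$

For spherical errors $V$ is a multiple of $I_q$, so slopes belonging to different responses are asymptotically uncorrelated. By Theorem 1, spherical differences suffice for this when the tails are light enough. They do not suffice at the Student models used in the efficiency comparison of Roelant et al. (2009).

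**Theorem 4** *Let $f$ be the spherical Student density on $\mathbb R^q$ with $\nu>0$ degrees of freedom. Fix a loss function for the GS-functional, and a loss function and a level $k$ for the S-functional. There is a density $f^*$, homometric with $f$ and satisfying $f/2\le f^*\le3f/2$, at which*

1. $V_{12}\ne0$*;*
2. *no solution of the S-problem (3) has a scatter matrix proportional to $I_q$.*

At $f^*$ the GS scatter matrix is proportional to $I_q$, and so is the covariance matrix when $\nu>2$. Condition 1 thus defines a model on which GS is Fisher-consistent for the shape while S is not. On that model, (4) must be used with the full matrix $V$.

## 5 Examples

Theorem 1 concerns all distributions that obey a tail bound. For a particular distribution, smoothness matters too.

**Theorem 5** *Let $F$ be a spherical distribution on $\mathbb R^q$ with characteristic function $\varphi_F$.*

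1. *Suppose that $F$ has tail $O(\exp(-cr^\tau))$ for some $c>0$ and $\tau>1$, and that $\varphi_F(t)e^{\lambda\|t\|^2}$ is unbounded for some $\lambda>0$. Then every distribution homometric with $F$ is a translate of $F$.*
2. *Suppose that $F$ has a positive density $f$ with $\sup\{f(x-y)/f(x):x\in\mathbb R^q,\ \|y\|\le1\}<\infty$. Then $F$ is homometric with a distribution that has no center of symmetry.*

The second part is elementary and is included for comparison.

*Power exponential errors.* The density proportional to $\exp(-\|x\|^\tau)$ is determined by its differences, up to translation, if and only if $\tau>1$. For $\tau>3/2$ this follows from Corollary 1. For $1<\tau\le3/2$ the density is not twice differentiable at the origin, so part 1 applies. For $0<\tau\le1$ part 2 applies.

*Normal scale mixtures.* These satisfy $\varphi_F(t)\ge c\exp(-C\|t\|^2)$, so part 1 applies whenever its tail bound holds. In particular, it covers the contaminated normal model $(1-\delta)N(0,I_q)+\delta N(0,\sigma^2I_q)$. The Student distributions fall under part 2.

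## 6 Conclusion

Elliptical differences are a strictly weaker assumption than elliptical errors. In dimension at least two, a tail bound makes the assumptions equivalent exactly when its exponent outgrows $r^{3/2}$ along some sequence. Between that rate and the exponential rate, the differences can conceal finitely many odd cumulants. At Student tails the concealed asymmetry can change the S-functional and the asymptotic covariance of the GS slope. We have not characterized which polynomial phases occur for an arbitrary given difference distribution.

## A Appendix

We write $\hat h(t)=\int e^{it^Tx}h(x)\,dx$. On $\mathbb C^q$, $\|\cdot\|$ is the Hermitian norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** We use Theorems 2 and 3, which are proved below. Statement 1 clearly implies statement 2.

Assume statement 3. We have $P(\|\epsilon_1-\epsilon_2\|>2r)\le2P(\|\epsilon\|>r)$. After a linear map that makes the differences spherical, (2) therefore holds with $m=3$. An odd polynomial of degree less than 3 is linear, so Theorem 2 gives statement 1.

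If statement 3 fails, then $T(r)\le Cr^{3/2}$ for large $r$. Take $\epsilon$ from Theorem 3 with $m=3$ and $Q(t)=t_1^3$. For small $\lambda>0$, the vector $\lambda\epsilon$ satisfies the tail bound and Condition 1 but has no center of symmetry. Hence statement 2 fails. □

For Theorem 2 we need Cartan's minimum modulus estimate (Levin 1980, Chapter I, Theorem 11). Let $h$ be holomorphic on $|\xi|\le2e\delta$ with $h(0)=1$ and $|h|\le e^L$, where $L>0$, and let $0<\eta\le3e/2$. Then

$$\log|h(\xi)|>-\big(2+\log\tfrac{3e}{2\eta}\big)L\tag{A.1}$$

on $|\xi|\le\delta$, outside discs whose radii sum to at most $4\eta\delta$. This yields a Cauchy estimate for functions that are defined only where another function is not too small.

**Lemma 1** *For each integer $m\ge1$ there are $c,C>0$ with the following property. Let $a,R>0$ and $|\xi_0|\le cR$. Let $g$ be entire, with $g(0)g(\xi_0)\ne0$ and*

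$$|g(\xi)|\le|g(w)|e^{a|\xi-w|}\qquad(\xi\in\mathbb C,\ w\in\{0,\xi_0\}).$$

*Let $b$ be holomorphic with $|b|\le M$ on*

$$\Omega=\{|\xi|<R:\ |g(\xi)|>e^{-aR}\min(|g(0)|,|g(\xi_0)|)\},$$

*and let $p$ be its Taylor polynomial of degree $m-1$ at $0$. Then $|b(\xi_0)-p(\xi_0)|\le CM(|\xi_0|/R)^m$.*

**Proof of Lemma 1.** Rescale so that $R=1$. Put

$$Z=\{|g|\le e^{-a}\min(|g(0)|,|g(\xi_0)|)\},\qquad d(\xi)=\min(|\xi|,|\xi-\xi_0|).$$

For $\delta\le1/(4e)$, apply (A.1) to $g(w+\cdot)/g(w)$ for both values of $w$, with $L=2ea\delta$ and $\eta=\frac{3e}2\exp(2-1/(2e\delta))$. The compact set $Z\cap\{d\le\delta\}$ is then covered by finitely many open discs with total radius at most $C\delta e^{-1/(2e\delta)}$. Choose an absolute constant $\delta_0\le 1/(4e)$ such that this is at most $\delta/8$ for $\delta\le\delta_0$, and let $c=\delta_0/2$.

For $\delta_j=2^{-j}\delta_0$, $j\ge0$, keep those discs of the cover at scale $\delta_j$ that meet $Z\cap\{\delta_j/2\le d\le\delta_j\}$. On their closures $d\ge\delta_j/4$. Only finitely many $j$ contribute, since $Z$ is closed and contains neither $0$ nor $\xi_0$.

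Remove all these discs from $\{|\xi|\le\delta_0\}$. The remaining compact set $K$ lies in $\Omega$, contains $0$ and $\xi_0$ in its interior, and is bounded by finitely many circular arcs. The residue theorem gives

$$b(\xi_0)-p(\xi_0)=\frac{\xi_0^m}{2\pi i}\int_{\partial K}\frac{b(\xi)\,d\xi}{\xi^m(\xi-\xi_0)}.$$

The modulus of the right side is at most

$$CM|\xi_0|^m\Big(\delta_0^{-m}+\sum_{j\ge0}\delta_j^{-m}e^{-1/(2e\delta_j)}\Big),$$

and the series converges. □

**Proof of Theorem 2.** We first take $q=2$. Let $\chi$ be the characteristic function of $Y$, and write $\varphi(t)\chi(t)=G(\|t\|)$ with $G$ even.

*Step 1: truncation.* If $P(\|Y\|\le r_0)\ge1/2$, then $P(\|X\|>r+r_0)\le2P(\|X+Y\|>r)$. The same holds with $X$ and $Y$ interchanged. By (2) there are sequences $r=r_n\to\infty$ and $T=T_n$ with $T^{m-1}/r^m\to\infty$ and

$$P(\|X\|>r)\le e^{-T},\qquad P(\|Y\|>r)\le e^{-T}.$$

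Put $S=T/(8r)$. Then $S\to\infty$ and $T/S^m\to0$.

Let $\varphi_n$ and $\chi_n$ be the characteristic functions of $X1(\|X\|\le r)$ and $Y1(\|Y\|\le r)$. They are entire and bounded by $e^{r\|z\|}$. The law of the sum of the truncated vectors is within $4e^{-T}$ of the law of $X+Y$ in variation norm. So is its average over the orthogonal group. That average has characteristic function $G_n(\|t\|)$, where $G_n$ is the characteristic function of a symmetric real variable bounded by $2r$. On the real line, $|G_n-G|\le4e^{-T}$.

For complex $\xi$ and $\theta$ put $z(\xi,\theta)=\xi(\cos\theta,\sin\theta)^T$, so that $\|z\|\le|\xi|e^{|\operatorname{Im}\theta|}$. By analytic continuation, the transform of the averaged law at $z=z(\xi,\theta)$ is $G_n(\xi)$. Both the truncated and the averaged law are supported in the ball of radius $2r$. Hence

$$|\varphi_n(z)\chi_n(z)-G_n(\xi)|\le8e^{-T+2r\|z\|}.\tag{A.2}$$

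*Step 2: angular Fourier coefficients.* Let $\Omega_n=\{|\xi|<S/e:|G_n(\xi)|>e^{-T/2}\}$. For large $n$, (A.2) gives

$$e^{-T}\le|\varphi_n(z(\xi,\theta))|\le e^T\qquad\text{if }\xi\in\Omega_n\text{ and }|\xi|e^{|\operatorname{Im}\theta|}\le S.$$

On this strip $\theta\mapsto\varphi_n(z(\xi,\theta))$ has a holomorphic logarithm whose real part lies in $[-T,T]$. Its derivative $H_n(\xi,\theta)$ is $2\pi$-periodic. By the gradient estimate for harmonic functions, $|H_n|\le2T$ for $|\operatorname{Im}\theta|\le\log(S/|\xi|)-1$. The coefficients

$$b_{nk}(\xi)=\frac1{2\pi}\int_0^{2\pi}H_n(\xi,\theta)e^{-ik\theta}\,d\theta$$

are holomorphic on $\Omega_n$, and shifting the line of integration yields

$$|b_{nk}(\xi)|\le2T(e|\xi|/S)^{|k|}.\tag{A.3}$$

Since $z(-\xi,\theta)=z(\xi,\theta+\pi)$, we also have $b_{nk}(-\xi)=(-1)^kb_{nk}(\xi)$. The Taylor polynomial $p_{nk}$ of $b_{nk}$ of degree $m-1$ therefore lies in

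$$\mathcal L_k=\operatorname{span}\{\xi^j:\ |k|\le j<m,\ j-k\text{ even}\}.$$

*Step 3: passing to the limit.* Fix a real $\xi_0$ with $G(\xi_0)\ne0$. The closed curve $\theta\mapsto\varphi(z(\xi_0,\theta))$ avoids $0$. Its second half is the complex conjugate of its first half, so its winding number is zero. It thus has a continuous periodic logarithm, with Fourier coefficients $a_k(\xi_0)$. Because $\varphi_n\to\varphi$ uniformly on $\mathbb R^2$, we have $b_{nk}(\xi_0)\to ik\,a_k(\xi_0)$. By (A.3), $a_k(\xi_0)=0$ for $|k|\ge m$.

Put $\kappa=|G(\xi_0)|/2$. For $w\in\{0,\xi_0\}$ and large $n$,

$$\frac{|G_n(\xi)|}{|G_n(w)|}\le1+\frac{e^{2r|\xi-w|}-1}{\kappa}\le e^{2r|\xi-w|/\kappa}.$$

Apply Lemma 1 with $g=G_n$, $a=2r/\kappa$ and $R=\kappa S/e$. Since $aR=T/(4e)$, its domain $\Omega$ lies in $\Omega_n$ for large $n$. We obtain

$$b_{nk}(\xi_0)-p_{nk}(\xi_0)=O(T/S^m)\to0.$$

So $p_{nk}$ converges at each point of $\{G\neq0\}$. This set contains an interval, and hence the coefficients converge. For $0<|k|<m$ there is therefore a single $p_k\in\mathcal L_k$ with $a_k=p_k$ on all of $\{G\ne0\}$. Define

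$$U(z(\xi,\theta))=\sum_{0<|k|<m}p_k(\xi)e^{ik\theta}.$$

This is a linear combination of the polynomials $\|t\|^{j-|k|}(t_1\pm it_2)^{|k|}$ with $1\le j<m$. The function $\varphi e^{-U}$ is constant on every circle whose radius is not a zero of $G$.

These radii are dense. Indeed, fix $\delta$ and $\eta$ and apply (A.1) to $G_n$ with $L=4er\delta$. At a zero of $G$ we have $|G_n|\le4e^{-T}$, and $T/r\to\infty$. So for large $n$ all zeros of $G$ in $[-\delta,\delta]$ lie in the exceptional discs. As $\eta$ is arbitrary, they form a null set. By continuity, $\varphi(t)=\varphi_0(\|t\|)e^{U(t)}$ everywhere.

The polynomial $U$ has mean zero on circles. Near the origin, $\log\varphi_0$ is thus the circular mean of $\log\varphi$, which is real. It follows that $U(-t)=\overline{U(t)}$, and then that $\varphi_0$ is real everywhere.

*Step 4: higher dimensions.* The hypotheses are inherited by orthogonal projections. On each two-dimensional subspace $\Pi$ we therefore have $\varphi(t)=\varphi_\Pi(\|t\|)e^{U_\Pi(t)}$ as above. On a ball about the origin where $\operatorname{Re}\varphi>0$, define

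$$U(t)=\log\varphi(t)-\log|\varphi(\|t\|e_1)|.$$

Given $\Pi$, choose a unit vector $v\in\Pi$ and a two-dimensional subspace $\Pi'$ containing $v$ and $e_1$. For $t\in\Pi$ in the ball and $\xi=\|t\|$,

$$U(t)-U_\Pi(t)=\operatorname{Re}\{U_{\Pi'}(\xi v)-U_{\Pi'}(\xi e_1)-U_\Pi(\xi v)\}.$$

The right side is a real even polynomial in $\xi$ of degree less than $m$. So $U$ extends to a polynomial of degree less than $m$ on every $\Pi$, and the extensions agree on intersections. Every affine line lies in some $\Pi$. By interpolation in each coordinate, $U$ is a polynomial on $\mathbb R^q$, and its degree is less than $m$. The function $\varphi e^{-U}$ is real and radial on each $\Pi$, hence on $\mathbb R^q$.

Finally, if $Y$ is distributed as $-X$, then $|\varphi|$ is radial. So $\operatorname{Re}U$ is a radial polynomial and can be absorbed into $\varphi_0$. The remaining part $\operatorname{Im}U$ is odd. □

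The densities in Theorem 3 will be sums of signed functions that all have the same Fourier phase. Each term is positive on a large ball, and its negative values outside that ball are outweighed by later terms. The next lemma supplies the terms. Its proof applies the classical method of exponential tilting to convolution powers of a signed kernel.

**Lemma 2** *Let $m\ge3$ be odd. There are a function $R:[0,\infty)\to(0,1]$ with $R(0)=1$ and positive constants $a_0,\delta,c,C,n_0$ with the following property. Let $n\ge n_0$, and let the coefficients of $Q\in\mathcal P_m$ be at most $a_0$ in absolute value. Then $\{R(\|t\|)e^{iQ(t)}\}^n$ is the Fourier transform of a real continuous function $k_{n,Q}$ with $|k_{n,Q}|\le Cn^{-q/2}$ and*

$$k_{n,Q}(y)\ge cn^{-q/2}\exp(-\|y\|^2/n)\qquad\text{for }\|y\|\le\delta n,\tag{A.4}$$

$$|k_{n,Q}(y)|\le Cn^{-q/2}\exp\{-cn(\|y\|/n)^{m'}\}\qquad\text{for }\|y\|\ge\delta n.\tag{A.5}$$

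**Proof of Lemma 2.** Let $\mathcal E(w)$ be a positive multiple of $w^{1/2}K_{1/m}(w^{m/2})$, where $K_\nu$ is the modified Bessel function. We have $K_\nu=\pi(I_{-\nu}-I_\nu)/(2\sin\nu\pi)$. The power series of $I_{\pm\nu}$ then show that $\mathcal E$ is a real power series in the monomials $w^{mj}$ and $w^{mj+1}$. It is entire, with $|\mathcal E(w)|\le C\exp(2|w|^{m/2})$. It is positive on $[0,\infty)$, and we normalize it by $\mathcal E(0)=1$.

The asymptotic formula $K_\nu(\zeta)\sim\sqrt{\pi/(2\zeta)}\,e^{-\zeta}$ for $|\arg\zeta|\le\pi/3$ gives

$$|\mathcal E(w)|\le C\exp(-|w|^{m/2}/2)\qquad\text{for }|\arg w|\le2\pi/(3m).$$

Write $z=t+is$. If $\|s\|/\|t\|$ is below a small constant, then $z^Tz$ lies in this sector and $|z^Tz|^{m/2}\ge\|t\|^m/2$. Otherwise $\|t\|\le C\|s\|$. In both cases

$$|\mathcal E(z^Tz)|\le C\exp(-\|t\|^m/4+C\|s\|^m).$$

Choose $a_0$ so small that $|Q(z)|\le1+(\|t\|^m+\|s\|^m)/4$ for all admissible $Q$. All further estimates are uniform in $Q$. The function $\mathcal E(z^Tz)e^{iQ(z)}$ is bounded by $C\exp(C\|s\|^m)$ and equals $1+O(\|z\|^2)$ for $\|z\|\le1$. It is therefore bounded by $\exp(C_0\|z\|^2+C_0\|s\|^m)$ for some $C_0$. Put

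$$\Phi(z)=\mathcal E(z^Tz)\exp\{-(C_0+1)z^Tz+iQ(z)\},\qquad R(\xi)=\mathcal E(\xi^2)e^{-(C_0+1)\xi^2}.$$

Then

$$|\Phi(t+is)|\le\exp\{-\|t\|^2+C_1(\|s\|^2+\|s\|^m)\}.\tag{A.6}$$

Let $k_{n,Q}$ be the inverse Fourier transform of $\Phi^n$. It is real because $\Phi(-t)=\overline{\Phi(t)}$. By (A.6) we may shift the contour, so that for every $s\in\mathbb R^q$,

$$k_{n,Q}(y)=(2\pi)^{-q}e^{-s^Ty}\int\Phi(t-is)^ne^{-it^Ty}\,dt.\tag{A.7}$$

The choice $s=0$ gives $|k_{n,Q}|\le Cn^{-q/2}$.

For (A.4), put $\Lambda(s)=\log\Phi(-is)$. This function is holomorphic with bounded third derivatives on a fixed complex ball. It is real for real $s$, since $Q$ is odd. Moreover $\Lambda(s)=As^Ts+O(\|s\|^3)$, where $A$ does not depend on $Q$ and $A\ge1$ by (A.6). For small $\delta$ and real $\|s\|\le\delta$, the Hessian $\Lambda''(s)$ thus lies between $\frac32I_q$ and $3AI_q$, and $\Lambda(s)\ge0$. If $v=y/n$ has norm at most $\delta$, strong convexity gives an $s$ with $\nabla\Lambda(s)=v$ and $\|s\|\le\|v\|$.

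With this $s$, consider

$$I_n(t)=\{\Phi(t-is)/\Phi(-is)\}^ne^{-it^Ty}.$$

For $\|t\|\le t_0$, with $t_0$ small and fixed,

$$I_n(t)=\exp\{-\tfrac n2t^T\Lambda''(s)t+O(n\|t\|^3)\},\qquad|I_n(t)|\le e^{-n\|t\|^2/2}.$$

After decreasing $\delta$, the last bound also holds for $\|t\|>t_0$, by (A.6). Rescaling $t$ by $\sqrt n$ now gives

$$n^{q/2}\int I_n(t)\,dt=(2\pi)^{q/2}|\Lambda''(s)|^{-1/2}+o(1),$$

uniformly in $v$ and $Q$. Since $\Lambda(s)-s^Tv\ge-\|v\|^2$, (A.4) follows from (A.7) for large $n$.

For $\|v\|\ge\delta$, take $s$ in the direction of $v$ with $\|s\|=\lambda\|v\|^{1/(m-1)}$. Then (A.6) and (A.7) bound $|k_{n,Q}(y)|$ by

$$Cn^{-q/2}\exp\big\{n\big(-\lambda\|v\|^{m'}+C_1\lambda^2\|v\|^{2/(m-1)}+C_1\lambda^m\|v\|^{m'}\big)\big\}.$$

As $2/(m-1)<m'$, a small fixed $\lambda$ gives (A.5). □

**Proof of Theorem 3.** Replacing $Q(t)$ by $Q(\lambda t)$ with $\lambda$ small amounts to a change of scale. We may therefore assume that all coefficients in $\mathcal K$ are at most $a_0$ in absolute value. The same bound then holds for $Q_n(t)=Q(n^{1/m}t)/n$. For $n\ge n_0$ put

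$$h_n(x)=n^{q/m}k_{n,Q_n}(n^{1/m}x),\qquad\text{so that}\qquad\hat h_n(t)=R(n^{-1/m}\|t\|)^ne^{iQ(t)}.$$

The phase of $\hat h_n$ does not depend on $n$.

Write $N=(\|x\|/\delta)^{m'}$. Then $\|n^{1/m}x\|\le\delta n$ is equivalent to $n\ge N$. Lemma 2 gives $|h_n|\le C$ and, for some $\gamma>0$,

$$h_n(x)\ge cn^{-q/2}\exp\{-\delta^2N(N/n)^{1-2/m}\}\qquad(n\ge N),$$

$$|h_n(x)|\le Ce^{-4\gamma N}\qquad(n<N).$$

Since $m>2$, we can choose $L\ge1$ with $\delta^2L^{-(1-2/m)}\le\gamma$. Put $\eta=\gamma/(L+1)$ and

$$h(x)=\sum_{n\ge n_1}e^{-\eta n}h_n(x),$$

where $n_1\ge n_0$ is chosen next.

If $N\le n_1$, every term is positive. If $N>n_1$, the terms with $n<N$ have total absolute value at most $CNe^{-4\gamma N}$. All other terms are positive, and the one with $n=\lceil LN\rceil\le(L+1)N$ is at least

$$c\{(L+1)N\}^{-q/2}e^{-2\gamma N}.$$

The constants do not depend on $n_1$ or $Q$. For $n_1$ large enough, $h$ is therefore positive everywhere. Also

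$$h(x)\le C(Ne^{-4\gamma N}+e^{-\eta N})\le C\exp(-c\|x\|^{m'}).$$

The bounds on $h_n$ give $\|h_n\|_1\le Cn^{q/m'}$, so the series may be transformed term by term. Thus $h/\sum_{n\ge n_1}e^{-\eta n}$ is a probability density with characteristic function $\varphi_0(\|t\|)e^{iQ(t)}$, where

$$\varphi_0(\xi)=\frac{\sum_{n\ge n_1}e^{-\eta n}R(n^{-1/m}\xi)^n}{\sum_{n\ge n_1}e^{-\eta n}}>0.$$

Its differences have characteristic function $\varphi_0(\|t\|)^2$, whatever $Q$ is.

To obtain Condition 1, carry out the construction in dimension $q+2$, with $Q$ depending on the first $q$ coordinates only. Let $f_Q$ be the marginal density of those coordinates. The form of the characteristic function and the density bounds persist. In $\mathbb R^{q+2}$ the differences have a positive continuous density $\tilde g(\|x\|^2)$. Its marginal is $g(\|x\|^2)$ with $g(s)=\pi\int_s^\infty\tilde g$, so $g'<0$.

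Symmetry about a point $a$ would force $Q(t)-a^Tt\in\pi\mathbb Z$ for all $t$. For $Q\in\mathcal P_m$ this implies $Q=0$. □

**Proof of Corollary 1.** Condition (2) holds with the integer $\lfloor\tau/(\tau-1)\rfloor+1$ in place of $m$, so Theorem 2 gives the representation. By the first inequality of Step 1, the errors have all exponential moments. Hence $\varphi_0$ extends to an even entire function, which is determined by $\varphi_0^2$ and $\varphi_0(0)=1$. For $m\ge3$ we have $m'\ge\tau$, and Theorem 3 with $\mathcal K$ a ball gives the last assertion. For $m=1$ it is trivial. □

**Lemma 3** *Let $f$ be a density and $\omega$ a finite odd signed measure with $|\omega|*f\le Af$. Write $\hat\omega=i\theta$. For small $\eta>0$, the function $\hat fe^{i\eta\theta}$ is the characteristic function of a density $f_\eta$ with $|f_\eta-f|\le(e^{A\eta}-1)f$.*

**Proof of Lemma 3.** Take $f_\eta=\sum_{j\ge0}\eta^j\,\omega^{*j}*f/j!$ and use $|\omega^{*j}*f|\le A^jf$. □

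**Proof of Theorem 4.** The Student characteristic function $\varphi$ is positive and decays exponentially. Let $\zeta$ be real, even, smooth and compactly supported, with $\int\zeta^2=1/2$. For a point $t_0\ne0$ chosen below and small $\delta>0$, put

$$\theta(t)=\zeta((t-t_0)/\delta)-\zeta((t+t_0)/\delta).$$

Then $\int\theta^2=\delta^q$ and $\int|\theta|=O(\delta^q)$. Also $i\theta$ is the Fourier transform of a real odd Schwartz function. Since $f(x-y)\le C(1+\|y\|)^{\nu+q}f(x)$, Lemma 3 applies. We show that $f^*=f_\eta$ has both properties if first $\delta$ and then $\eta$ is taken small.

*The matrix $V$.* Let $\rho$ be the GS loss and $K(x)=\sup\rho-\rho(\|x\|)$. At $f_\eta$ we have $\bar\psi=-\nabla(K*f_\eta)$. Fourier inversion gives

$$V_{12}(\eta)=\iint\ell(s,t)\,e^{i\eta\{\theta(s)+\theta(t)-\theta(s+t)\}}\,ds\,dt,$$

$$\ell(s,t)=-(2\pi)^{-2q}s_1t_2\hat K(s)\hat K(t)\varphi(s)\varphi(t)\varphi(s+t).$$

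By symmetry, $V_{12}(0)=V_{12}'(0)=0$. In the second derivative, expand the square of the phase. The cross terms are $O(\delta^{2q})$ because $\ell$ is bounded. The three squares give

$$V_{12}''(0)=-\delta^q\{w(t_0)+o(1)\},\qquad w(t)=\int\{\ell(t,s)+\ell(s,t)+\ell(s,t-s)\}\,ds.$$

With $h=K*f$, the convolution theorem identifies $w$ as $(2\pi)^{-q}\varphi\hat J$, where

$$J=\partial_1h\,\partial_2h-K*\{\partial_1(f\partial_2h)+\partial_2(f\partial_1h)\}.$$

This integrable function is not identically zero. To see this, let $x=\lambda(e_1+e_2)$ with $\lambda\to\infty$. On a ball of fixed radius about $x$, each of $f$, $\partial_1f$, $\partial_2f$ and $\partial_1\partial_2f$ equals $1+o(1)$ times its value at $x$. Both $\partial_1f\,\partial_2f$ and $f\,\partial_1\partial_2f$ are positive there, and $K$ has compact support. Hence

$$J(x)\sim-\Big(\int K\Big)^2(\partial_1f\,\partial_2f+2f\,\partial_1\partial_2f)(x)<0.$$

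So $\hat J\ne0$ on a nonempty open set. For $t_0$ in this set and $\delta$ small, $V_{12}(\eta)\ne0$ for all small $\eta>0$.

*The S-functional.* Now let $\rho$ be the S loss. The S-problem at the strictly unimodal spherical density $f$ has a unique solution $(0,\sigma_0^2I_q)$ (Davies 1987). Solutions at $f_\eta$ converge to it as $\eta\to0$ (Lopuhaä 1989, Theorem 3.1). Put

$$K_\sigma(x)=\sup\rho-\rho(\|x\|/\sigma),\qquad W_\sigma(x)=\rho'(\|x\|/\sigma)\,x_1x_2/\|x\|.$$

The transform $\hat W_{\sigma_0}$ is real analytic and not identically zero. We can therefore choose $t_0$ with $\hat J(t_0)\hat W_{\sigma_0}(t_0)\ne0$.

Suppose that, along a sequence $\eta\to0$, there are solutions of the form $(\mu,\sigma^2I_q)$. The first-order conditions for the location and for the $(1,2)$ entry of the scatter matrix read

$$\nabla(K_\sigma*f_\eta)(\mu)=0,\qquad(W_\sigma*f_\eta)(\mu)=0.\tag{A.8}$$

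The Hessian of $K_\sigma*f$ at $0$ is $-q^{-1}(\int\nabla K_\sigma^T\nabla f)I_q$, which is negative definite. Fourier inversion gives $\|f_\eta-f\|_\infty\le C\eta\delta^q$. So the first equation yields $\|\mu\|\le C\eta\delta^q$ for small $\eta$, with $C$ independent of $\delta$.

We have $f_\eta=f+\eta g_1+\eta^2g_2+O(\eta^3)$ uniformly, where $\hat g_1=i\theta\varphi$ and $\hat g_2=-\theta^2\varphi/2$. The function $W_\sigma*f$ is smooth, even and zero at the origin. The function $W_\sigma*g_1$ is odd with gradient $O(\delta^q)$. Dividing the second equation of (A.8) by $\eta^2$ and letting $\eta\to0$ gives

$$(W_{\sigma_0}*g_2)(0)=O(\delta^{2q}).$$

But Fourier inversion gives

$$(W_{\sigma_0}*g_2)(0)=-\tfrac12(2\pi)^{-q}\delta^q\{\hat W_{\sigma_0}(t_0)\varphi(t_0)+o(1)\}.$$

For small $\delta$ this is a contradiction. □

**Proof of Theorem 5.** For part 1, Corollary 1 shows that a homometric distribution has, after translation, characteristic function $\varphi_0(\|t\|)e^{iQ(t)}$ with $Q\in\mathcal P_m$ and $\varphi_0(\|t\|)=\varphi_F(t)$. Suppose $Q\ne0$. Choose a unit vector $v$ such that $p(\xi)=Q(\xi v)$ has degree at least 3.

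Both functions $\varphi_0e^{\pm ip}$ are entire characteristic functions. They are therefore bounded by some $M_s$ on each strip $|\operatorname{Im}\xi|\le s$, where we get $\log|\varphi_0|\le\log M_s-|\operatorname{Im}p|$. For real $\xi$, subharmonicity gives

$$\log|\varphi_0(\xi)|\le\log M_s-\frac1{2\pi}\int_0^{2\pi}|\operatorname{Im}p(\xi+se^{i\vartheta})|\,d\vartheta\le\log M_s-\frac s2|p'(\xi)|.$$

The last step follows by integrating $\operatorname{Im}p$ against $\sin\vartheta$. Now $s$ is arbitrary and $|p'(\xi)|\ge c\xi^2$ for large $|\xi|$. Thus $\varphi_F(t)e^{\lambda\|t\|^2}$ is bounded for every $\lambda$, contrary to the assumption.

For part 2, apply Lemma 3 with $\omega$ placing masses $1/2$ at $e_1$ and $-1/2$ at $-e_1$. The phase $\eta\sin t_1$ is not linear near the origin, so $f_\eta$ has no center of symmetry. □
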